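\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\calE}{\mathcal E}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Violation}{\mathrm{Violation}}
\newcommand{\spn}{\mathrm{sp}}

\title{Optimal Rates in Weakly Communicating Average-Reward CMDPs:\\
Two Gaps, a Continuum, and an Inverse Ackermann Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

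\begin{document}
\maketitle

\begin{abstract}
We ask how closely one trajectory of length $T$ can match the value of a weakly communicating average-reward constrained Markov decision process (CMDP) with several constraints. Strong duality keeps the optimal composite Lagrangian regret bounded when the multiplier is fixed before the run. Let $G(T)$ be its optimal expected value when the multiplier is chosen after the run, so that realized violations are charged. We prove that the growth exponents of $G$, over all finite CMDPs satisfying the Slater condition, form exactly the set
\[
[0,\tfrac18]\cup\{\tfrac14\}\cup\{\tfrac12\}.
\]
The two gaps come from applying duality repeatedly, and linear programs decide whether $G(T)$ is $\Theta(T^{1/2})$, $\Theta(T^{1/4})$ or $O(T^{1/8})$. The interval is filled using one transition kernel and six constraints. We also show that exponent zero contains infinitely many unbounded rates: $\log\log T$, $\log^*T$, and every further level of the inverse Ackermann hierarchy is the exact order of $G$ for some finite CMDP.
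\end{abstract}

\section{Introduction}
Constrained Markov decision processes (CMDPs) model agents that must earn reward while respecting safety or resource requirements \citep{altman}. In the average-reward formulation, these requirements concern long-run expectations. An agent that is deployed once, however, is judged by the reward and the violation on its own finite trajectory.

Regret analyses adopt this second point of view. For weakly communicating CMDPs, \citet{cjl} obtained $\widetilde O(T^{2/3})$ regret and violation efficiently, and $\widetilde O(\sqrt T)$ inefficiently. \citet{ybl} proved strong duality over stationary policies and used it to reach $\widetilde O(T^{2/3})$ in linear CMDPs. An efficient $\widetilde O(\sqrt T)$ algorithm for the tabular case followed \citep{aug}. The analysis of \citet{ybl} bounds the composite Lagrangian regret $\Regret(T)+\lambda\Violation(T)$ on a single event for all $\lambda\in[0,2/\gamma]$, where $\gamma$ is the Slater constant. In effect, the multiplier is chosen after the trajectory is seen, whereas in their duality theorem it is chosen beforehand.

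This difference has a cost even when there is nothing to learn. We call the cost the \emph{pathwise duality gap} $G(T)$. On each instance, it is a lower bound for every learning algorithm. Our question is: \emph{how can $G(T)$ grow for a fixed finite CMDP?}

Work on resource allocation suggests a short answer. For finite models, the loss against the linear programming (LP) value is bounded under nondegeneracy assumptions and can be of order $\sqrt T$ without them \citep{jk,bw,kk,chen26}. A range of intermediate exponents is known for models with infinitely many request types \citep{bkk}. We show that finite models already have a continuum of rates, and yet that two intervals of exponents are forbidden. Our contributions are the following.
\begin{itemize}
\item We attach to every weakly communicating CMDP a \emph{depth} $d\in\{1,2,\dots,\infty\}$, computed by LPs. We prove that $G(T)=O(T^{2^{-d}})$ for finite $d$, with a matching lower bound when $d\le2$ (Theorem~\ref{thm:gaps}). Hence no rate lies strictly between $T^{1/4}$ and $T^{1/2}$, or strictly between $T^{1/8}$ and $T^{1/4}$.
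\item We show that the pattern ends there. For every $\beta\in(0,1/8]$, there is a CMDP with six constraints and $G(T)=\widetilde\Theta(T^\beta)$ (Theorem~\ref{thm:cont}). This determines the set of exponents completely (Corollary~\ref{cor}).
\item For every $k\ge1$, we construct a CMDP with $2k-1$ constraints and a unique optimal multiplier in which $G(T)$ has the order of the $k$-th function in the sequence $\log\log T,\ \log^*T,\ \log^{**}T,\dots$ (Theorem~\ref{thm:ack}).
\end{itemize}
Appendix~\ref{app:related} discusses related work and the origin of the tools we use.

\section{Preliminaries}
\paragraph{Average-reward CMDP}
A CMDP consists of finite state and action spaces $\calS,\calA$, a kernel $P$, a reward $r:\calS\times\calA\to[0,1]$, constraint functions $g:\calS\times\calA\to[0,1]^m$, thresholds $b\in[0,1]^m$, and an initial state. Write $Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm, and $[x]_\pm=\max\{\pm x,0\}$ coordinatewise. Positive constants $K,c$, and those in asymptotic notation, depend only on the CMDP and may change between occurrences.

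\paragraph{Weakly communicating setting}
We assume that every state is either reachable from all states in finite expected time under some policy, or transient under all stationary policies \citep{puterman}. A \emph{circulation} is a vector $q\in\bbR_+^{\calS\times\calA}$ satisfying
\[
\sum_aq(s,a)=\sum_{s',a'}q(s',a')P(s|s',a')\qquad\text{for all }s.
\]
It is a circulation \emph{on} $E\subseteq\calS\times\calA$ if its support lies in $E$. For a scalar or vector function $f$, put $fq=\sum_{s,a}f(s,a)q(s,a)$. Thus $(Ph-h)q=0$ for every $h$. Let $\calP$ be the polytope of circulations with $\|q\|=1$, and let
\[
J^*=\max\{rq:\ q\in\calP,\ gq\ge b\}.
\]
\begin{assumption}[Slater condition]\label{slater}
There are $\gamma\in(0,1]$ and $q\in\calP$ with $gq\ge b+\gamma\one$.
\end{assumption}
Stationary policies attain the relative interior of $\calP$ \citep[Lemma~1]{ybl}, so under this assumption $J^*$ is also the supremum over feasible stationary policies. By LP duality, we can fix $\lambda^*\in\bbR^m_+$ and $v:\calS\to\bbR$ such that
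\begin{equation}\label{eq:bellman}
\Delta\triangleq J^*-r-\lambda^{*\top}(g-b)+v-Pv\ \ge\ 0.
\end{equation}
Averaging \eqref{eq:bellman} over the Slater point gives $\|\lambda^*\|\le1/\gamma$.

\paragraph{Pathwise duality gap}
Let $\Regret(T)=\sum_{t\le T}(J^*-r(s_t,a_t))$ and $\Violation(T)=\sum_{t\le T}(b-g(s_t,a_t))\in\bbR^m$. Define
\begin{equation}\label{eq:G}
G(T)\triangleq\inf_\pi\ \bbE_\pi\max_{\lambda\in[0,2/\gamma]^m}\big\{\Regret(T)+\lambda^\top\Violation(T)\big\}.
\end{equation}
The infimum is over randomized history-dependent policies that know the model and $T$. The maximum equals $\Regret(T)+\frac2\gamma\|[\Violation(T)]_+\|$. The \emph{exponent} of the CMDP is $\limsup_T\log(1+|G(T)|)/\log T$.

It is convenient to treat the reward as one more constraint. Put
\[
z\triangleq(r-J^*+Pv-v,\ g-b)\in\bbR^{1+m},\qquad X_T\triangleq\sum_{t\le T}z(s_t,a_t),\qquad L(T)\triangleq\inf_\pi\bbE_\pi\|[X_T]_-\|.
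\]
\begin{lemma}\label{lem:reduce}
$L(T)-\spn(v)\le G(T)\le\frac2\gamma L(T)+\spn(v)$, where $\spn(v)=\max v-\min v$.
\end{lemma}
\begin{proof}
Number the coordinates of $X_T$ from $0$ to $m$, and let $H=\sum_{i\ge1}[X^i_T]_-$. The terms $Pv-v$ telescope in expectation, so the objective in \eqref{eq:G} is within $\spn(v)$ of $\bbE[-X_T^0+2H/\gamma]$. By \eqref{eq:bellman}, $[X_T^0]_+\le H/\gamma$. Hence $-X_T^0+2H/\gamma$ lies between $\|[X_T]_-\|$ and $\frac2\gamma\|[X_T]_-\|$.
\end{proof}

The next lemma lets a policy carry out any circulation.
\begin{lemma}\label{lem:execute}
From any state, a circulation $q$ can be executed by a procedure made of travel steps and working steps with the following properties.
\begin{enumerate}
\item The expected number of travel steps is at most $K$.
\item There are between $\|q\|-K$ and $\|q\|$ working steps. They use pairs in the support of $q$ and form at most $K$ contiguous stretches.
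\item The sum $x$ of $z$ over the working steps satisfies $\|\bbE x-zq\|\le K$ and $\bbE\|x-zq\|\le K(1+\sqrt{\|q\|})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $q=\sum_it_iq_i$, where $t_i\ge0$ and $q_i$ ranges over the vertices of $\calP$. The state marginal of $q_i$ is invariant under the policy $\pi_i(a|s)\propto q_i(s,a)$, so its support is a union of recurrent classes. The restriction of $q_i$ to each class is a circulation. Since $q_i$ is extreme, there is only one class. For each $i$, travel to that class and follow $\pi_i$ for $\lfloor t_i\rfloor$ steps. By the Poisson equation, the sum of $z-zq_i$ over this stretch is a martingale with bounded increments plus a bounded term.
\end{proof}
Apply this to $T$ times an optimal solution of the LP. Together with \eqref{eq:bellman}, it shows that \eqref{eq:G} would be bounded if the maximum stood outside the expectation. All growth of $G$ therefore comes from choosing $\lambda$ after the run.

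\section{Two gaps in the spectrum}\label{sec:gaps}
Call a set $E\subseteq\calS\times\calA$ \emph{feasible} if some $q\in\calP$ on $E$ has $zq\ge0$. A \emph{certificate} of $E$ is a pair $(\mu,h)\in\bbR_+^{1+m}\times\bbR^{\calS}$ such that
\[
\mu^\top z+Ph-h\le0\qquad\text{on }E.
\]
Its \emph{increment} on a transition $(s,a,s')$ is $\mu^\top z(s,a)+h(s')-h(s)$. Let $\calR(E)$ consist of the pairs $(s,a)\in E$ at which every certificate of $E$ has increment zero for every $s'$ with $P(s'|s,a)>0$. Set
\[
E_0=\calS\times\calA,\qquad E_{j+1}=\calR(E_j),\qquad d=\inf\{j:\ E_j\text{ is not feasible}\}.
\]
We call $d$ the \emph{depth}. Since $E_0$ is feasible, $d\ge1$. Certificates form a polyhedral cone, and the sets $E_j$ stabilize within $|\calS||\calA|$ steps, so polynomially many LPs determine $d$.

\begin{theorem}\label{thm:gaps}
Consider a finite weakly communicating CMDP satisfying Assumption~\ref{slater}.
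\begin{enumerate}
\item If $d<\infty$, then $G(T)=O(T^{2^{-d}})$. If $d=\infty$, then $G(T)=O(T^\varepsilon)$ for every $\varepsilon>0$.
\item If $d=1$, then $G(T)=\Theta(T^{1/2})$. If $d=2$, then $G(T)=\Theta(T^{1/4})$.
\item Either $d\le m$ or $d=\infty$.
\end{enumerate}
\end{theorem}
Thus every CMDP has rate $\Theta(T^{1/2})$, $\Theta(T^{1/4})$ or $O(T^{1/8})$. By the third statement, one constraint allows only the exponents $0$ and $1/2$, and two constraints allow only $0$, $1/4$ and $1/2$.

\subsection{Challenges and techniques: the two gaps}
A certificate of $E_0$ says that a weighted sum of the coordinates of $X_t$ cannot be raised in expectation. If that sum falls by chance, no action restores it. A good policy must therefore ration the pairs that move the sum, which are those outside $E_1$. Once it does so, it is effectively solving a smaller CMDP. That CMDP has certificates of its own, and the argument repeats.

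The upper bound needs a converse: all noise created inside $E_j$ must be repairable inside $E_{j-1}$. This follows from Farkas' lemma. Let $W(E)$ be the orthogonal complement of the vectors $\mu$ that occur in certificates of $E$.
\begin{lemma}\label{lem:farkas}
For every $w\in W(E)$, there is a circulation $q$ on $E$ with $zq\ge w$ and $\|q\|\le K\|w\|$. If $E$ is not feasible, then some certificate satisfies $\mu^\top z+Ph-h\le-1$ on $E$.
\end{lemma}
The lower bound is more delicate. A small loss limits the use of pairs outside $E_1$ in probability, but with a heavy tail. This weak control suffices for one more application of duality. Section~\ref{sec:below} shows that it cannot suffice for another.

\subsection{Proposed algorithm}
Algorithm~\ref{alg} spends most of its time in a feasible set $E_j$. It repairs the resulting error in $E_{j-1}$, repairs the error of that repair in $E_{j-2}$, and continues down to $E_0$. Each stage takes a square root of the error.

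\begin{algorithm}[ht]
\caption{Repair cascade}\label{alg}
\textbf{Input:} an index $j$; $\bar q\in\calP$ on $E_j$ with $z\bar q\ge0$; sufficiently large constants $K_1,n_0$
\begin{algorithmic}[1]
\While{the number $n$ of remaining steps is at least $n_0$}
\State $q_j\gets(n/K_1)\bar q$
\For{$i=j,\dots,0$}
\State Execute $q_i$ by Lemma~\ref{lem:execute}, with working sum $x_i$, and set $e_i\gets x_i-zq_i$
\If{$i\ge1$}
\State $w_i\gets$ the orthogonal projection of $e_i$ onto $W(E_{i-1})$
\State $q_{i-1}\gets$ a circulation on $E_{i-1}$ with $zq_{i-1}\ge-w_i$, from Lemma~\ref{lem:farkas}
\EndIf
\EndFor
\EndWhile
\State Act arbitrarily until time $T$
\end{algorithmic}
\end{algorithm}

\subsection{Outline of analysis}
\paragraph{Step 1: Upper bound}
\begin{lemma}\label{lem:upper}
If $E_j$ is feasible, then Algorithm~\ref{alg} achieves $\bbE\|[X_T]_-\|\le KT^{2^{-j-1}}$, where $K$ may depend on $j$.
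\end{lemma}
With Lemma~\ref{lem:reduce}, this proves the first statement of Theorem~\ref{thm:gaps}.

\paragraph{Step 2: Lower bound}
For a given policy, let $\ell=\bbE\|[X_T]_-\|$, and let $N_j$ count the steps $t\le T$ with $(s_t,a_t)\notin E_j$.
\begin{lemma}\label{lem:tail}
$\bbP(N_1\ge n)\le K(1+\ell)/\sqrt n$ for all $n\ge1$.
\end{lemma}
\begin{lemma}\label{lem:step}
Suppose that, along a sequence of policies and horizons $T\to\infty$, we have $\ell=o(\sqrt T)$ and $N_j/\sqrt T\to0$ in probability. Then $E_{j+1}$ is feasible.
\end{lemma}
Since $N_0=0$, any sequence with $\ell=o(\sqrt T)$ makes $E_1$ feasible. If $\ell=o(T^{1/4})$, then $N_1/\sqrt T\to0$ in probability by Lemma~\ref{lem:tail}, so $E_2$ is feasible. This proves the second statement. The lemmas and the third statement are proved in Appendix~\ref{app:gaps}.

\section{Rates below the gaps}\label{sec:below}
Theorem~\ref{thm:gaps} suggests that the positive exponents are $1/2,1/4,1/8,1/16,\dots$. This is false.
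\begin{theorem}\label{thm:cont}
For every $\beta\in(0,1/8]$, there is a finite weakly communicating CMDP with six constraints, satisfying Assumption~\ref{slater}, such that for all large $T$,
\[
cT^\beta/\log^3T\le G(T)\le KT^\beta\log^3T.
\]
Only the function $g$ depends on $\beta$.
\end{theorem}

For the second result, let $A_0(n)=n^2$ and $A_k(n)=A_{k-1}^{(n)}(2)$, where the superscript denotes iteration. Let $\alpha_k(T)=\min\{n\ge0:A_k(n)\ge T\}$. Then $\alpha_1(T)=\lceil\log_2\log_2T\rceil$ and $\alpha_2(T)=\Theta(\log^*T)$, and the functions $\alpha_k$ form the inverse Ackermann hierarchy.
\begin{theorem}\label{thm:ack}
For every $k\ge1$, there is a finite weakly communicating CMDP with $2k-1$ constraints, satisfying Assumption~\ref{slater} and having a unique optimal multiplier, such that $G(T)=\Theta(\alpha_k(T))$.
\end{theorem}
\begin{corollary}\label{cor}
The exponents of finite weakly communicating CMDPs satisfying Assumption~\ref{slater} form exactly the set $[0,1/8]\cup\{1/4,1/2\}$.
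\end{corollary}

\subsection{Challenges and techniques: the continuum}\label{sub:cont}
The construction controls three quantities, $U\in\bbZ$, $Z\in\bbZ^2$ and $Y\in\bbZ$, all starting at zero. Every step adds a fair random sign to $U$. In addition, the agent chooses one of the following actions, with all random variables independent.
\begin{itemize}
\item \emph{Idle}: nothing else happens.
\item \emph{Steer}: add a chosen sign to $U$. Then $Z$ takes one step of simple random walk.
\item \emph{Push}: move $Z$ to a chosen lattice neighbor. Then a fair sign is added to $Y$.
\end{itemize}
Identify $\bbR^2$ with $\mathbb C$. For $p=1-4\beta\in[1/2,1)$, consider the convex wedge
\[
\Gamma=\{0\}\cup\{w:\ \pi/(2p)\le|\arg w|\le\pi\},
\]
and let $D(w)$ be the Euclidean distance from $w$ to $\Gamma$. The loss is
\begin{equation}\label{eq:loss}
|U_T|+D(Z_T)+[Y_T]_-.
\end{equation}

The following heuristic explains the exponent. The cascade steers $T^{1/2}$ times, pushes $T^{1/4}$ times, and loses $T^{1/8}$. However, the cost of pushing is concave in the distance pushed, so it can pay to gamble. The agent can keep steering with alternating signs and wait for $Z$ to wander into $\Gamma$. From distance $T^{1/4}$, the walk instead escapes to distance $T^{1/2}$ with probability about $T^{-p/4}$. Pushing it back then costs $T^{1/4}$. The expected loss is about $T^{(1-p)/4}=T^\beta$. Appendix~\ref{app:cont} proves that this is optimal, using the harmonic function $\operatorname{Re}w^p$ of the complement of $\Gamma$.

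\subsection{Challenges and techniques: the hierarchy}\label{sub:ack}
\citet{ybl} observed that stationary policies can miss boundary points of $\calP$ that mix different recurrent classes. A trajectory realizes such a mixture by switching between the classes. Our second construction nests these switches.

There are $k$ levels, with positions $Y^1\in\bbZ$ and $Y^2,\dots,Y^k\in\bbZ^2$. An action specifies velocities $a^1\in\{-1,0,1\}$ and $a^2,\dots,a^k\in\{-1,0,1\}^2$. Positions and velocities start at zero. Step $t$ \emph{switches level $i$} if $a_t^i\ne a_{t-1}^i$. By convention, every step switches level $0$. With independent fair signs $\epsilon_t^i$, drawn after the action is chosen,
\begin{equation}\label{eq:levels}
\begin{aligned}
Y^1_t&=Y^1_{t-1}+a^1_t+\epsilon^1_t,\\
Y^i_t&=Y^i_{t-1}+a^i_t+(1,\epsilon^i_t)\,\one\{t\text{ switches level }i-1\}\qquad(2\le i\le k).
\end{aligned}
\end{equation}
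The loss is $\|Y_T\|$ plus the number of switches of level $k$.

Level $1$ needs about $\log\log n$ corrections during the last $n$ steps. These are the only disturbances of level $2$. After a correction with $n$ steps left, level $2$ can therefore wait until about $\log\log n$ steps are left, and it needs about $\log^*T$ corrections in total. Each further level iterates the rate of the one below.

The difficulty in the lower bound is to exclude gambling, since extra switches might cancel earlier noise. The first coordinate of $Y^i$ prevents this. It counts the switches of level $i-1$, so their number is essentially prescribed for as long as $a^i$ stays fixed.

\section{Conclusion}
We determined the possible growth exponents of the pathwise duality gap in finite weakly communicating CMDPs, and exhibited infinitely many unbounded rates with exponent zero. The lower bounds apply to all learning algorithms, while the upper bounds use knowledge of the model. Three questions remain. We do not compute the exponent of a general CMDP of finite depth at least three. We do not classify all subpolynomial rates. Finally, the least number of constraints that yields a continuum lies between three and six, and we do not know its value.

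\appendix

\section{Related work}\label{app:related}
\paragraph{Average-reward CMDPs}
The bounds of \citet{cjl} and \citet{ybl,aug} hold uniformly over classes of unknown models. They do not identify the best rate on a fixed instance. Our use of \eqref{eq:bellman} along a trajectory follows Lemma~7 of \citet{ybl}. There, the resulting martingale is bounded by Azuma's inequality. Here, we track which pairs make it fluctuate, for all dual solutions at once.

\paragraph{Resource allocation with a known model}
\citet{jk} obtain bounded loss against a nondegenerate fluid LP. \citet{kk} obtain bounded loss for bandits with replenishable knapsacks under separation assumptions, and show that a zero-drift arm can cost $\Theta(\sqrt T)$. The closest model to ours is that of \citet{chen26}, which has a controlled Markov state. That paper proves constant regret under regularity assumptions including nondegeneracy and irreducibility, and a square-root bound for a degenerate optimum. These works impose hard budgets, whereas \eqref{eq:G} uses an exact penalty. The intermediate exponents of \citet{bkk} are measured against a hindsight benchmark and are inherited from the behavior of a continuous request distribution. Every random variable in Theorem~\ref{thm:cont} is generated by finitely many fair coins.

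\paragraph{Sources of the techniques}
The definition of depth is modeled on facial reduction \citep{bowo}, and the exponent $2^{-d}$ parallels the error bound of \citet{sturm}. The dependence of Brownian exit exponents on the angle of a wedge is due to \citet{spitzer}. Lemma~\ref{lem:weak} is a variant of the weak-type inequality of \citet{burk}. Doubly exponential checkpoints, used in the first level of Theorem~\ref{thm:ack}, appear in multistage sampling \citep{bartroff} and infrequent re-solving \citep{bw}. Switching budgets under resource constraints are studied by \citet{sxz}. Iterating one level to obtain the next is the usual source of inverse Ackermann bounds, as in \citet{as}.

\section{Missing proofs for Section~\ref{sec:gaps}}\label{app:gaps}
For each $E$, fix finitely many \emph{generators} of its cone of certificates. By linearity, every pair in $E\setminus\calR(E)$ has a possible transition on which some generator has a nonzero increment.

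\subsection{Proof of Lemma~\ref{lem:farkas}}
By Farkas' lemma, a circulation on $E$ with $zq\ge w$ exists if and only if $\mu^\top w\le0$ for every certificate $(\mu,h)$ of $E$. Apply this to the vectors of a basis of $W(E)$ and to their negatives. Nonnegative combinations of the resulting circulations prove the first claim.

If $E$ is not feasible, then no circulation on $E$ satisfies $zq\ge0$ and $\|q\|\ge1$. Farkas' lemma gives $\mu\ge0$, $h$ and $\eta>0$ with $\mu^\top z+\eta+Ph-h\le0$ on $E$. Divide by $\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}
Consider one pass of the while loop, started with $n$ steps remaining. Imagine that the pass is completed even if it runs beyond time $T$.

Let $i\ge1$, and let $(\mu,h)$ be a generator for $E_{i-1}$. Its increments vanish on $E_i$. Hence $\mu^\top zq_i=0$, and $\mu^\top z$ telescopes on each working stretch of $q_i$. It follows that $|\mu^\top e_i|\le K$ surely. These vectors $\mu$ span $W(E_{i-1})^\perp$, so $\|e_i-w_i\|\le K$. Since $zq_j\ge0$ and $zq_{i-1}\ge-w_i$,
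\[
\sum_{i=0}^jx_i=zq_j+\sum_{i=1}^j(e_i+zq_{i-1})+e_0\ \ge\ \sum_{i=1}^j(e_i-w_i)+e_0.
\]
Lemmas~\ref{lem:execute} and~\ref{lem:farkas}, with Jensen's inequality, give
\[
\bbE\|e_j\|\le K\sqrt n,\qquad \bbE\|e_{i-1}\|\le K\big(1+\sqrt{\bbE\|e_i\|}\big).
\]
Therefore $\bbE\|[\sum_ix_i]_-\|\le Kn^{2^{-j-1}}$.

We also have $\|q_{i-1}\|\le K\|e_i\|\le K\|q_i\|$ surely. For large $K_1$, the pass thus has at most $n$ working steps. Any overrun beyond $T$ is then at most the number of travel steps, so travel and overrun together add at most $K$ to the expected loss.

For large $n_0$, each pass has at least $n/(2K_1)$ working steps. The values of $n$ therefore decrease geometrically. Since $\|[\cdot]_-\|$ is subadditive, summing over the passes proves the lemma. \qed

\subsection{Proofs of Lemmas~\ref{lem:tail} and~\ref{lem:step}}
For a generator $(\mu,h)$ for $E_j$, let
\[
Q_t=\sum_{u\le t}\one\{(s_u,a_u)\in E_j\}\big(\mu^\top z(s_u,a_u)+h(s_{u+1})-h(s_u)\big).
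\]
With respect to the history up to and including $a_{t+1}$, this is a supermartingale with bounded increments. Without the indicators, the sum at time $T$ would be $\mu^\top X_T+h(s_{T+1})-h(s_1)$. As $\mu\ge0$,
\begin{equation}\label{eq:Q}
[Q_T]_-\le K\big(1+\|[X_T]_-\|+N_j\big).
\end{equation}
At every step in $E_j\setminus E_{j+1}$, the increment of $Q$ has conditional second moment at least $c$ for some generator.

For $j=0$, \eqref{eq:Q} gives $\bbE[Q_T]_-\le K(1+\ell)$. Lemma~\ref{lem:weak} and a union bound over the generators prove Lemma~\ref{lem:tail}.

Now assume the hypotheses of Lemma~\ref{lem:step}. By \eqref{eq:Q}, $[Q_T]_-/\sqrt T\to0$ in probability. Write the Doob decomposition as $Q=M-C$, with $M$ a martingale and $C$ predictable and nondecreasing. Then $[M_T]_-\le[Q_T]_-$, and $M_T/\sqrt T$ is bounded in $L^4$ by Azuma's inequality. Uniform integrability gives
\[
\bbE|M_T|=2\bbE[M_T]_-=o(\sqrt T),\qquad\text{and hence}\qquad\bbE M_T^2=o(T).
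\]
Moreover, $C_T\le|M_T|+[Q_T]_-$ and $C_T\le KT$, so $\bbE C_T=o(T)$. Consequently,
\[
\bbE\sum_{t\le T}(Q_t-Q_{t-1})^2\le\bbE M_T^2+K\bbE C_T=o(T).
\]
Summing over the generators yields $\bbE(N_{j+1}-N_j)=o(T)$. Since $N_j\le T$ and $N_j/T\to0$ in probability, we conclude that $\bbE N_{j+1}=o(T)$.

If $E_{j+1}$ were not feasible, the certificate of Lemma~\ref{lem:farkas} would give
\[
-K\ell\le\bbE\,\mu^\top X_T\le-T+K\bbE N_{j+1}+K=-T+o(T).
\]
This contradicts $\ell=o(\sqrt T)$. \qed

\subsection{Proof of the third statement of Theorem~\ref{thm:gaps}}
Let $\mu^*=(1,\lambda^*)$. Then $\mu^{*\top}z=-\Delta$, so $(\mu^*,0)$ is a certificate of $E_0$. Put $V_{-1}=\bbR\mu^*$ and $V_j=W(E_j)^\perp$. These subspaces increase with $j$. We claim that if $E_j$ is feasible and $V_j=V_{j-1}$, then $E_{j+1}$ is feasible and $V_{j+1}=V_j$. Given the claim, $d<\infty$ forces $V_{-1}\subsetneq\dots\subsetneq V_{d-1}\subseteq\bbR^{1+m}$, and so $d\le m$.

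Let $E'=E_j$ if $j\ge1$, and $E'=\{\Delta=0\}$ if $j=0$. Take a certificate $(\mu,h)$ of $E_j$. Since $\mu\in V_{j-1}$, there is $h'$ such that all increments of $(\mu,h')$ from $E'$ vanish. Then $P(h-h')\le h-h'$ on $E'$. A superharmonic function of a finite irreducible chain is constant. So $h-h'$ is constant on each recurrent class of any circulation on $E'$, and the increments of $(\mu,h)$ vanish there.

Thus every circulation on $E'$ is a circulation on $E_{j+1}$. A witness $q$ for the feasibility of $E_j$ has $\Delta q=-\mu^{*\top}zq\le0$, so it lies on $E'$. Hence $E_{j+1}$ is feasible.

Finally, let $(\mu,h)$ be a certificate of $E_{j+1}$. Then $\mu^\top zq\le0$ for all circulations on $E'$. For large $t$, it follows that $(\mu+t\mu^*)^\top zq\le0$ for all vertices $q$ of $\calP$ on $E_j$. By LP duality, $\mu+t\mu^*$ occurs in a certificate of $E_j$, and so $\mu\in V_j$. \qed

\section{Missing proofs for Section~\ref{sec:below}}
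\subsection{Proof of Theorem~\ref{thm:cont}}\label{app:cont}
\paragraph{Step 1: Encoding as a CMDP}
The state stores the most recent increment $(\delta U,\delta Z,\delta Y)$ of the system in Section~\ref{sub:cont}, and is initially zero. Every possible increment can follow every state, so the MDP is weakly communicating. Choose unit vectors $\nu_1,\nu_2,\nu_3$ with $\Gamma=\{w:\nu_i^\top w\ge0\text{ for all }i\}$. Three are needed when $\Gamma$ is a ray. Let
\[
f=(\delta U,\,-\delta U,\,\nu_1^\top\delta Z,\,\nu_2^\top\delta Z,\,\nu_3^\top\delta Z,\,\delta Y)\in[-2,2]^6.
\]
Attach to each action a bit $\chi\in\{0,1\}$ that does not affect transitions, and set
\[
r=1-\chi,\qquad b=\tfrac12\one,\qquad g=b+(f+3\chi\one)/10.
\]
Idling with $\chi=0$ is feasible, so $J^*=1$. Using $\chi=1$ gives the Slater condition with $\gamma=1/10$.

Let $F$ and $I$ be the sums of $f$ and $\chi$ along the trajectory. The maximum in \eqref{eq:G} equals $I+2\|[F+3I\one]_-\|$. This is at least $c\|[F]_-\|$, and equals $2\|[F]_-\|$ when $I=0$. Also, $\sum_i[\nu_i^\top w]_-$ is within constant factors of $D(w)$. The last increment is not charged, which changes the loss by $O(1)$. It therefore suffices to prove the stated bounds for the optimal expectation of \eqref{eq:loss}.

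\paragraph{Step 2: A nearly harmonic function}
Let $u(w)=\operatorname{Re}w^p$ outside $\Gamma$, using the principal branch, and let $u=0$ on $\Gamma$. For $w\notin\Gamma$, put $\varphi=\pi/(2p)-|\arg w|$. Then $u(w)=|w|^p\sin(p\varphi)$ and $D(w)=|w|\sin(\min\{\varphi,\pi/2\})$. Since $1/2\le p<1$,
\begin{equation}\label{eq:uD}
\tfrac12|w|^{p-1}D(w)\le u(w)\le|w|^{p-1}D(w)\le D(w)^p.
\end{equation}
Let $\mathcal Lu(w)=\frac14\sum_{e\in\{\pm1,\pm\mathrm i\}}u(w+e)-u(w)$ and $\omega(w)=(1+|w|)^{-3}$. We claim that
\begin{equation}\label{eq:harm}
\mathcal Lu(w)\ge-K\omega(w)\ \text{ for all }w,\qquad \mathcal Lu(w)\le K\omega(w)\ \text{ if }D(w)>1.
\end{equation}
This is immediate if $|w|\le4$ or $w\in\Gamma$. Otherwise, continue the power function analytically from $w$ to a function $\Phi$ on the closed unit disc around $w$. The first three powers of $e$ sum to zero, so Taylor's theorem gives $\frac14\sum_e\Phi(w+e)=\Phi(w)+O(|w|^{p-4})$.

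Where the continued argument has absolute value at most $\pi/(2p)$, we have $u=\operatorname{Re}\Phi$. Elsewhere on the disc, $\operatorname{Re}\Phi<0\le u$. If $D(w)>1$, only the first case occurs. This proves \eqref{eq:harm}.

Let $B$ be planar simple random walk from the origin. Since $\bbP(B_k=w)\le K/(k+1)$ and $\omega$ is summable over $\bbZ^2$,
\begin{equation}\label{eq:green}
\sum_{k\le n}\bbE\,\omega(B_k)\le K\log n\qquad(n\ge2).
\end{equation}
Hoeffding's inequality gives
\begin{equation}\label{eq:range}
\bbP\Big(\max_{k\le n}|B_k|>\sqrt n\log n\Big)\le Kn^{-2}.
\end{equation}

\paragraph{Step 3: Lower bound}
Fix a policy, and let $\ell$ be one plus the expectation of \eqref{eq:loss}. We may assume that $\ell\le T^{1/4}$. Sample $B$ in advance and reveal its $k$-th step at the $k$-th steer. Let $\sigma_t$ count the steers up to time $t$, and put $\sigma=\sigma_T$ and $n=\lfloor\sqrt T/\log T\rfloor$.

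Let $S_T$ be the sum of the random signs added to $U$. Since $|U_T-S_T|\le\sigma$,
\[
\bbP(\sigma<n)\le\bbP(|S_T|\le2n)+\bbP(|U_T|\ge n)=o(1),
\]
uniformly over these policies. The central limit theorem and the homogeneity of $u$ give $\bbP(u(B_n)\ge n^{p/2})\ge c$. Hence $\bbE u(B_{\sigma\wedge n})\ge cn^{p/2}$ for large $T$.

By \eqref{eq:harm}, the process $u(B_{\sigma_t})+K\sum_{k<\sigma_t}\omega(B_k)$ is a submartingale. Compare its value at $T$ with its value at the earlier of $T$ and the $n$-th steer. Using \eqref{eq:uD} and \eqref{eq:green}, we get
\begin{equation}\label{eq:moment}
\bbE D(B_\sigma)^p\ge\bbE u(B_\sigma)\ge\bbE u(B_{\sigma\wedge n})-K\log T\ge cT^{p/4}/\log T.
\end{equation}

Let $N$ be the number of pushes, so that $D(B_\sigma)\le D(Z_T)+N$. Apply Markov's inequality to $D(Z_T)$ and Lemma~\ref{lem:weak} to the martingale $Y$. This gives $\bbP(D(B_\sigma)\ge x)\le K\ell/\sqrt x$ for $x\ge1$. By \eqref{eq:range} and the bound $D(B_\sigma)\le T$,
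\[
\bbE D(B_\sigma)^p\le K+K\ell\int_1^{\sqrt T\log T}x^{p-3/2}\,dx\le K\ell\,T^{p/2-1/4}\log^2T.
\]
Together with \eqref{eq:moment}, this yields $\ell\ge cT^{(1-p)/4}/\log^3T=cT^\beta/\log^3T$.

\paragraph{Step 4: Upper bound}
Divide time into phases, each taking half of the remaining steps, rounded up. Idle once the phases become shorter than a large constant. In any other phase, let $n$ be its length, $R=\lceil\sqrt n/\log n\rceil$, and $S$ the sum of the random signs added to $U$ during the previous phase. In the first phase, $S=0$. Let $B$ denote the displacement of $Z$ since the start of the phase, and proceed as follows.
\begin{enumerate}
\item[(a)] Steer against the sign of $S$ for $k_0=\min\{|S|,\lfloor n/4\rfloor\}$ steps.
\item[(b)] Steer with alternating signs while $1<D(B)<R$, for at most $\lfloor n/4\rfloor$ steps.
\item[(c)] If $D(B)>1$, push along a shortest lattice path toward $B=0$, for at most $\lfloor n/4\rfloor$ steps.
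\item[(d)] Idle for the rest of the phase.
\end{enumerate}

We first show that (b) rarely runs out of time. Suppose $w\notin\Gamma$, and let $\nu$ be the unit vector pointing from the nearest point of $\Gamma$ to $w$. By convexity, $D(w+y)\ge D(w)+\nu^\top y$. By the Berry--Esseen theorem, $R^2$ steps of the walk produce $\nu^\top y\ge R$ with probability at least $c$, uniformly in $\nu$. Part (b) has room for at least $c\log^2n$ such blocks. It therefore ends with $1<D(B)<R$ with probability at most $Kn^{-2}$.

Call the phase \emph{bad} if this happens, or if $|B|$ exceeds $\sqrt n\log n$ during (a) or (b). By \eqref{eq:range}, a phase is bad with probability at most $Kn^{-2}$.

Let $\tau$ be the total number of steers in the phase. The previous phase has length at most $3n$, so $\bbE S^2\le3n$. By \eqref{eq:uD}--\eqref{eq:green} and optional stopping,
\[
\bbE u(B_\tau)\le\bbE u(B_{k_0})+K\log n\le\bbE k_0^{p/2}+K\log n\le Kn^{p/4}.
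\]
If the phase is not bad and contains a push, then $D(B_\tau)\ge R$. In that case, \eqref{eq:uD} gives $u(B_\tau)\ge n^{p/2}/(2\log^2n)$. By Markov's inequality, this event has probability at most $Kn^{-p/4}\log^2n$. On it, part (c) reaches $B=0$ within $2\sqrt n\log n$ pushes. The number of pushes is fixed before their signs are drawn. Thus the expected absolute change of $Y$ in the phase is at most
\[
Kn^{-p/4}\log^2n\cdot(2\sqrt n\log n)^{1/2}+K\le Kn^\beta\log^3n.
\]

The final displacement of $Z$ in the phase has expected distance at most $K$ from $\Gamma$. The net steering differs from $-S$ by at most $|S|-k_0+1$, whose expectation is at most $1+\bbE S^2/\lfloor n/4\rfloor\le K$. Because $\Gamma$ is a convex cone, $D$ is subadditive. Summing over the geometrically decreasing phases bounds the expectation of \eqref{eq:loss} by $KT^\beta\log^3T$. \qed

\subsection{Proof of Theorem~\ref{thm:ack}}
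By induction, each $A_k$ is increasing and satisfies $A_k(n)\ge n^2$. For $k\ge1$, we also have $A_k(0)=2$ and $A_k(n+1)=A_{k-1}(A_k(n))\ge A_k(n)^2$.

\paragraph{Step 1: Encoding as a CMDP}
Let $m=2k-1$. The state stores the previous action and the previous increment $\zeta\in[-2,2]^m$ of \eqref{eq:levels}, both initially zero. Every state that can follow a step is accessible from any state in two steps, so the MDP is weakly communicating. Set
\[
b=\tfrac12\one,\qquad g=b+\tfrac14\zeta,\qquad r=\tfrac34-\tfrac1{8m}\one^\top\zeta-\tfrac12\one\{\text{the action switches level }k\}.
\]
With $\lambda^*=\one/(2m)$, we have $r+\lambda^{*\top}(g-b)\le3/4$. Repeating one action $a\in\{-1,0,1\}^m$ attains equality in the long run, with $gq=b+a/4$. Hence $J^*=3/4$, and we may take $\gamma=1/4$. Any optimal multiplier $\lambda$ satisfies $(\lambda-\lambda^*)^\top a\le0$ for all such $a$, so it equals $\lambda^*$.

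Let $N$ count the switches of level $k$, and let $y_1,\dots,y_m$ be the coordinates of $Y_{T-1}$. The maximum in \eqref{eq:G} equals
\[
\frac N2+\sum_i\Big(\frac{y_i}{8m}+2[y_i]_-\Big).
\]
Up to constant factors and an additive constant, this is $N+\|Y_T\|$.

\paragraph{Step 2: Upper bound}
For $j\ge0$, define checkpoints
\[
n_j^1=2^{2^j+2j+4},\qquad n_j^i=16A_i(j)\quad(i\ge2).
\]
They satisfy $n^i_j\ge A_i(j)$ and $n^i_{j+1}\ge2n^i_j$. When $n_j^i$ steps remain and $j\ge1$, read each coordinate $y$ of $Y^i$. Give that coordinate velocity $-\operatorname{sign}(y)$ for $\min\{|y|,n^i_j/2\}$ steps. At all other times, use velocity zero.

A checkpoint causes at most three switches. They can fall in the last $n$ steps only if $n^i_{j-1}\le n$. So level $i$ surely switches at most $3(\alpha_i(n)+1)$ times in the last $n$ steps. In particular, $N=O(\alpha_k(T))$.

Let $i\ge2$ and $x=A_i(j)\ge2$. Since $A_{i-1}(x)\ge16$,
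\[
n^i_{j+1}=16A_{i-1}(x)\le A_{i-1}(x)^2\le A_{i-1}(x+1).
\]
Level $i-1$ therefore switches at most $3(x+2)\le n^i_j/2$ times in the last $n^i_{j+1}$ steps. It follows by downward induction that $\|Y^i\|_\infty\le n^i_j/2$ at checkpoint $j$. Indeed, the position at the previous checkpoint was fully cancelled, and only these disturbances remain. At the first checkpoint, the same argument uses the zero initial position. Taking $j=0$ gives $\|Y^i_T\|\le K$.

For level $1$, let $e_j=[|Y^1|-n_j^1/2]_+$ at checkpoint $j$, with $e_j=0$ if $n^1_j>T$. Then $e_j\le e_{j+1}+[|S_j|-n^1_j/2]_+$, where $S_j$ is a sum of at most $n^1_{j+1}$ fair signs. Since $(n^1_j)^2/n^1_{j+1}=4^{j+1}$, Hoeffding's inequality gives
\[
\bbE e_0\le\sum_{j\ge0}2n^1_{j+1}\exp(-4^j/2)<\infty.
\]
Hence $\bbE|Y_T^1|\le K$, which completes the upper bound.

\paragraph{Step 3: Lower bound}
\begin{lemma}\label{lem:ack}
For every $k\ge0$, there is a positive integer $c_k$ with the following property. Let $H\ge2$ be an integer, and run any randomized policy for $n\ge A_k(c_kH)$ steps from arbitrary positions and velocities. Let $\calE$ be the event that level $k$ switches at most $H$ times and that $\|Y^i_n\|_\infty\le H$ for $1\le i\le k$. Then $\bbP(\calE)\le c_k/H$.
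\end{lemma}
\begin{proof}
For $k=0$, take $c_0=1$. The event is empty, since level $0$ switches $n>H$ times. For $k\ge1$, define
\[
\tau_0=H,\qquad\tau_{j+1}=\tau_j+A_{k-1}(2c_{k-1}\tau_j^4).
\]
Because $A_{k-1}(x)\ge x^2$, there is an integer $\rho$ such that $x+A_{k-1}(2c_{k-1}x^4)\le A_{k-1}^{(\rho)}(x)$ for all $x\ge2$. As $H\le A_k(H)$, it follows that $\tau_{H+1}\le A_k(H+\rho(H+1))\le n$ when $c_k$ is large enough.

For $0\le j\le H$, let window $j$ consist of the steps $n-\tau_{j+1}<t\le n-\tau_j$. Let $\calE_j$ be the event that level $k$ does not switch in window $j$ and that, at the end of the window, all coordinates of levels $1,\dots,k$ have absolute value at most $3\tau_j$. There are $H+1$ windows, and each coordinate moves by at most $2$ per step. Thus $\calE\subseteq\bigcup_j\calE_j$.

Condition on the history before window $j$. Let $M$ count the switches of level $k-1$ in the window. Sample in advance the signs $\epsilon^k$ to be used at successive such switches, and let $S$ be their random walk. On $\calE_j$, the velocity of level $k$ keeps the value it had before the window. By \eqref{eq:levels}, there are therefore integers $M_0,y$, determined by the history, such that $\calE_j$ implies
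\[
|M-M_0|\le3\tau_j,\qquad|S_M-y|\le3\tau_j.
\]
For $k=1$, we take $M_0=M$ to be the length of the window.

If $M_0\ge\tau_j^4$, these inequalities imply $|S_{M_0}-y|\le6\tau_j$. This has probability at most $(12\tau_j+1)/\sqrt{M_0}\le13/\tau_j$.

If $M_0<\tau_j^4$, put $H'=2\tau_j^4$. Then $\calE_j$ implies that $M\le H'$ and that all coordinates of the lower levels end the window within $H'$ of zero. The window has length $A_{k-1}(c_{k-1}H')$. The induction hypothesis, with the signs of higher levels regarded as the policy's own randomness, bounds the probability by $c_{k-1}/H'$.

Since $\tau_{j+1}\ge2\tau_j$, a union bound gives $\bbP(\calE)\le2(13+c_{k-1})/H$. Enlarge $c_k$ if necessary.
\end{proof}
Apply the lemma with $n=T$ and $H=\lfloor(\alpha_k(T)-1)/c_k\rfloor$. For large $T$, every policy has $N+\|Y_T\|>H$ with probability at least $1/2$. Hence $G(T)=\Omega(\alpha_k(T))$. \qed

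\subsection{Proof of Corollary~\ref{cor}}
Theorem~\ref{thm:gaps} excludes all other exponents, and Theorems~\ref{thm:cont} and~\ref{thm:ack} realize $[0,1/8]$. For the two isolated values, use the encoding of Appendix~\ref{app:cont} on smaller systems. Keeping only $U$ and the idle action gives $\bbE|U_T|=\Theta(\sqrt T)$.

For the exponent $1/4$, remove $Z$ and the push action, let each steer add a fair sign to $Y$, and use the loss $|U_T|+[Y_T]_-$. Running only parts (a) and (d) of each phase loses $O(T^{1/4})$. Conversely, a policy with $\bbE|U_T|\le T^{1/4}$ must steer at least $c\sqrt T$ times with probability at least $1/2$, for large $T$. Lemma~\ref{lem:weak} then gives $\bbE[Y_T]_-\ge cT^{1/4}$. \qed

\section{Auxiliary lemma}
\begin{lemma}\label{lem:weak}
Let $Q$ be a supermartingale with $Q_0=0$ and increments bounded in absolute value by $\kappa$. Let $N$ count the times $t\le T$ at which $\bbE[(Q_t-Q_{t-1})^2\mid\mathcal F_{t-1}]\ge\eta>0$. Then, for $n\ge1$,
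\[
\bbP(N\ge n)\le K\,\bbE[Q_T]_-/\sqrt n,
\]
where $K$ depends only on $\kappa$ and $\eta$.
\end{lemma}
\begin{proof}
Write $Q=M-C$ for the Doob decomposition, and $\langle M\rangle$ for the predictable quadratic variation of $M$. Then
\[
\bbE C_T=-\bbE Q_T\le\bbE[Q_T]_-,\qquad\bbE|M_T|=2\bbE[M_T]_-\le2\bbE[Q_T]_-.
\]
At each counted time, either $C$ increases by at least $\sqrt{\eta/2}$ or $\langle M\rangle$ increases by at least $\eta/2$. So $N\ge n$ implies $C_T\ge(n/2)\sqrt{\eta/2}$ or $\langle M\rangle_T\ge\eta n/4$. Markov's inequality handles the first event.

For the second, let $\tau$ be the first time at which $\langle M\rangle\ge\eta n/4$, or $T$ if there is none. Then $\langle M\rangle_\tau\le Kn$. Expanding the fourth power gives
\[
\bbE[M_t^4-M_{t-1}^4\mid\mathcal F_{t-1}]\le K(1+M_{t-1}^2)\big(\langle M\rangle_t-\langle M\rangle_{t-1}\big).
\]
Summing up to $\tau$, and using Doob's $L^2$ inequality and $\bbE\langle M\rangle_\tau=\bbE M_\tau^2$, we get $\bbE M_\tau^4\le Kn\,\bbE M_\tau^2$. H\"older's inequality states that $\bbE M_\tau^2\le(\bbE|M_\tau|)^{2/3}(\bbE M_\tau^4)^{1/3}$. Combining the two bounds,
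\[
\frac{\eta n}4\,\bbP\Big(\langle M\rangle_T\ge\frac{\eta n}4\Big)\le\bbE M_\tau^2\le K\sqrt n\,\bbE|M_\tau|\le K\sqrt n\,\bbE|M_T|.\qedhere
\]
\end{proof}

\end{document}
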